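\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\textbf{Closed mean field equations for large-scale networks of stochastic conductance-based neurons with plastic synapses: how many variables must a cell carry?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plastic neural network has a closed McKean-Vlasov-Fokker-Planck equation when its weights have the form $J_{ij}=\Gamma(t,\phi_i,\phi_j)$, where $\phi_i$ is a set of $d$ variables carried by cell $i$. We ask how well such a model can imitate a network in which each synapse has its own dynamics. We work on a finite time interval, with $K$ noisy conductance-based cells subject to growth conditions, and with all to all, noiseless synapses which start from a common state. For every plasticity rule which is bounded with all its derivatives, and every $q$, we construct a $d$-variable model whose mean field trajectories are accurate to order $d^{-q}$. With $d=K^\epsilon$, for any $\epsilon>0$, the construction follows the finite network with an average error $o(K^{-1/2})$ in probability. Individual weights converge much more slowly, at the rate $d^{-3/2}$ up to an arbitrarily small loss in the exponent. If the rule has a nondegenerate mixed dependence on the two membrane potentials, no polynomially conditioned model has a better exponent. For Fitzhugh-Nagumo cells with Hebb's rule and logistic sigmoids, $O((\log K)^{5/2})$ variables per cell suffice for the accuracy $o(K^{-1/2})$.
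\end{abstract}

\noindent{\bf Key words.} Computational neuroscience. Synaptic plasticity. Conductance-based neural models. Fitzhugh-Nagumo model. Mean-field limits. Markovian approximation.

\section{Introduction}

A densely connected network of $K$ neurons has about $K^2$ synapses, and when these are plastic they hold nearly all of its state variables. A kinetic description, on the other hand, follows the distribution of the state of one cell \cite{BFFT}. Gandolfo, Rodriguez and Tuckwell \cite{GRT} reconcile the two by attaching the plasticity to the cells. If $Z_i$ is the state of cell $i$, their connection strengths are of the form
\begin{equation}\label{cell}
J_{ij}=\Gamma(t,\phi_i,\phi_j),\qquad \frac{d\phi_i}{dt}=\Omega(t,\phi_i,Z_i),
\end{equation}
and the Klimontovich method then leads to a closed McKean-Vlasov-Fokker-Planck (MVFP) equation. In \cite{GRT}, $\phi_i$ is a scalar and time does not appear explicitly. We allow both $\phi_i\in\R^d$ and explicit time dependence, and call \eqref{cell} a \emph{cell model with $d$ variables}.

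The Hebbian example of \cite{GRT} is $J_{ij}=\phi_i\phi_j$, where $\phi_i$ is a running average of activity. This is a product of averages, whereas Hebb's rule calls for the average of a product. It is natural to ask whether more variables per cell can make up the difference, for this rule or any other, and how many are needed.

Networks whose edges have their own dynamics have been studied both without noise \cite{GKX,CA} and with noise \cite{Zhou,FZ,CP}. For nonlinear rules, the stochastic mean field limit was established by Fournier and Zhou \cite{FZ} and by Cabrera-Nyst and Poyato \cite{CP}. It depends on the entire past of a cell, and is formulated on path space. Closed kinetic equations were obtained by Ayi \cite{Ayi} and by Avitabile and MacLaurin \cite{AM} for rules which ignore one of the two cells, a restriction which excludes Hebb's rule. We know of no earlier closure of arbitrarily high order for rules involving both cells, and of no lower bound on the number of variables.

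Our main finding is that the activity of the network needs far fewer variables than its weights. We consider a finite time interval, smooth noiseless rules and a common initial state of the synapses; the precise assumptions are (A1) and (A2) below. For any $q,\eta>0$, Theorem \ref{main} gives a cell model whose trajectories differ from those of the true network, on average over the cells and with any prescribed probability less than one, by at most
\[
C\big(d^{-q}+d^{-3/2+\eta}K^{-1/2}\big).
\]
The model is built from the plasticity rule, with no knowledge of the neurons or of the solution. The factor $d^{-3/2+\eta}$ is the error on a single weight. Theorem \ref{lower} shows that, under a nondegeneracy condition, the exponent $3/2$ for this error is optimal among polynomially conditioned models. For Fitzhugh-Nagumo (FN) cells with Hebb's rule and logistic sigmoids, Theorem \ref{FN} obtains the bound $C(e^{-cd^{2/5}}+d^{-1}K^{-1/2})$ from a chain of filters whose first member is the variable of \cite{GRT}.

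The reason for this gap is that a weight pairs two rough trajectories, whereas a synaptic current pairs one rough trajectory with a population average. We prove that such averages are smooth in their ordered time arguments, although the limit process is not Markovian and its noise is degenerate.

Several tools are borrowed. The comparison of networks uses Sznitman's coupling \cite{Szn} and an entropy bound in the spirit of \cite{BAZ}. Iterated integrals \cite{Fliess} are a standard route to weak approximations of high order \cite{LV}, and our mean square estimate follows Milstein's argument \cite{MT}. Polynomial summaries of the past of a signal appear in \cite{LMU,HiPPO}. The role of the two-time correlation function in Hebbian mean field theory is explained in \cite{CA}. The lower bound is related to that of Clark and Cameron \cite{CC} and to communication bounds for inner products \cite{CG}.

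Section \ref{gen} treats general cells and general rules. FN networks are considered in section \ref{app}. Section \ref{par} gives the resulting choices of $d$ as a function of $K$, and section \ref{conc} concludes.

\section{Reduction of synaptic plasticity to cell variables in large-scale conductance-based neural networks}\label{gen}

\subsection{The dynamical system for the cells and the synapses}

The state $Z_i=(V_i,R_i)\in\R^{1+m}$ consists of the membrane potential and $m$ auxiliary variables. With $e=(1,0,\dots,0)$, the equations on $[0,T]$ are
\begin{gather}
dZ_i=\big[\mathcal F(Z_i)+g_i\,(V_S-V_i)e\big]dt+\beta e\,dW_i,\qquad g_i=\frac1K\sum_{j\ne i}J_{ij}\,\sigma(V_j),\label{net}\\
\frac{dw_{ij}}{dt}=H(w_{ij},Z_i,Z_j),\qquad w_{ij}(0)=w_0,\qquad J_{ij}=h(w_{ij}).\label{rule}
\end{gather}
Here $\beta>0$, the $W_i$ are independent Brownian motions, and $w_{ij}$ is the internal state of the synapse. We make two assumptions.

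\begin{itemize}
\item[(A1)] The field $\mathcal F=(F,G)$ is smooth, its derivatives have polynomial growth, and for $z=(V,R)$,
\[
\operatorname{sgn}(V)F(z)\le C(1+|z|),\quad |G(z)|\le C(1+|z|),\quad \xi\cdot D\mathcal F(z)\xi\le C(1+|z|)|\xi|^2 .
\]
The $Z_i(0)$ are i.i.d., independent of the noise, and $\E e^{c|Z_i(0)|^2}<\infty$ for some $c>0$.
\item[(A2)] The variable $w$ belongs to a flat torus of any dimension. The functions $H,h,\sigma$ are smooth and bounded, with bounded derivatives of all orders.
\end{itemize}

Assumption (A1) holds for FN cells. It also holds for Hodgkin-Huxley cells whose rate functions have bounded derivatives, after a cutoff outside the invariant range of the gating variables. The torus is a convenience: synaptic variables which stay in a fixed bounded set up to time $T$ can be placed on one by modifying $H$ and $h$ outside that set.

We write $\|x\|_t=\sup_{s\le t}|x(s)|$, $\|x\|=\|x\|_T$ and $\sigma(z)=\sigma(V)$. Constants never depend on $K$ or $d$. For a random variable, $Y=O(\epsilon)$ means that every moment of $|Y|/\epsilon$ is bounded.

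\subsection{The mean field approach and two measures of error}

We call a \emph{coupling} a measurable family of functionals $\cJ_t(x,y)$ of two continuous paths such that
\[
|\cJ_t|\le L,\qquad |\cJ_t(x,y)-\cJ_t(x',y')|\le L(\|x-x'\|_t+\|y-y'\|_t).
\]
The rule \eqref{rule} defines a coupling. Given a coupling, let $Z_i^K$ solve \eqref{net} with $J_{ij}=\cJ_t(Z_i^K,Z_j^K)$. The mean field cell $Z_i^\infty$ has the same initial state and noise, and its conductance is $\bar g_t(Z_i^\infty)$, where
\[
\bar g_t(x)=\int\cJ_t(x,y)\,\sigma(y(t))\,\mu(dy),\qquad \mu=\operatorname{Law}(Z_i^\infty).
\]
If the coupling comes from a cell model, It\^o's formula shows that the law $n$ of $(Z_i^\infty(t),\phi_i(t))$ is a weak solution of the MVFP equation
\begin{equation}\label{MVFP}
\partial_tn=-\operatorname{div}_Z(\mathcal Fn)-\operatorname{div}_\phi(\Omega n)
-\partial_V\Big[(V_S-V)\,n\!\int\!\Gamma(t,\phi,\phi')\sigma(V')\,n(t,dZ',d\phi')\Big]+\frac{\beta^2}2\partial_V^2n .
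\end{equation}

Put $\Xi_i=1+|Z_i(0)|+\|W_i\|$. Two cells with the same initial state and noise, and with bounded conductances $g_i,g_i'$, satisfy
\begin{equation}\label{apriori}
\|Z_i\|\le C\Xi_i,\qquad \frac d{dt}|Z_i-Z_i'|\le C\Xi_i\big(|Z_i-Z_i'|+|g_i-g_i'|\big).
\end{equation}
For the first bound, note that $V_i-\beta W_i$ has the sign of $V_i$ when its modulus exceeds $\beta\|W_i\|$, and apply Gronwall's lemma to $\max(|V_i-\beta W_i|,\beta\|W_i\|)+|R_i|$. The second follows from the first and (A1).

Consider $K$ such pairs. Let $\Delta_i(t)=\|Z_i-Z_i'\|_t$ and let $\bar\Delta$ be the average over $i$. If $|g_i-g_i'|\le C(\Delta_i+\bar\Delta)+\rho_i(t)$, two applications of Gronwall's lemma give
\begin{equation}\label{gron}
\Delta_i(t)\le e^{C_0\Xi_i}\int_0^t(\bar\Delta+\rho_i)\,ds,\qquad \bar\Delta(T)\le Se^{ST}\sqrt{TQ},
\end{equation}
where $S=K^{-1}\sum_ie^{2C_0\Xi_i}$ and $Q=K^{-1}\sum_i\int_0^T\rho_i^2\,dt$. For mean field cells the same inequalities hold with expectations in place of averages. Existence and uniqueness follow by Picard iteration, first on the paths and then on $\mu$.

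We first compare $Z_i^K$ with $Z_i^\infty$. Here $\rho_i$ is the difference, in modulus, between $K^{-1}\sum_{j\ne i}\cJ_t(Z_i^\infty,Z_j^\infty)\sigma(V_j^\infty)$ and $\bar g_t(Z_i^\infty)$. The summands are bounded and conditionally independent, so $\rho_i=O(K^{-1/2})$. Moreover $S\le2\E S$ outside an event of probability $O(K^{-N})$ for every $N$, and on that event we use $\Delta_i\le C\Xi_i$. The second inequality of \eqref{gron}, followed by the first, gives
\begin{equation}\label{chaos}
\|Z_i^K-Z_i^\infty\|=O(K^{-1/2}).
\end{equation}
The two drifts differ only in the direction of the noise. By Girsanov's theorem, the relative entropy of the law $P_K$ of $(Z_i^K)_{i\le K}$ with respect to $\mu^{\otimes K}$ is therefore at most
\[
\frac1{2\beta^2}\sum_i\E\int_0^T(V_S-V_i^K)^2\big(g_i-\bar g_t(Z_i^K)\big)^2dt\le C .
\]
Consequently, for every measurable set $B$ of paths,
\begin{equation}\label{entropy}
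P_K(B)\le\frac{C+\log2}{\log(1/\mu^{\otimes K}(B))}.
\end{equation}

Now let $\tilde\cJ$ be a second coupling, with solutions $\tilde Z_i^K$ and $\tilde Z_i^\infty$ built on the same initial states and noises. Put $\mathcal D_t=\tilde\cJ_t-\cJ_t$. We define the \emph{error on the currents} and the \emph{error on the weights} by
\[
\varepsilon_1=\sup_{t\le T}\Big\|\int\mathcal D_t(\cdot,y)\,\sigma(y(t))\,\mu(dy)\Big\|_{L^2(\mu)},\qquad
\varepsilon_2=\sup_{t\le T}\|\mathcal D_t\|_{L^2(\mu\otimes\mu)} .
\]
For the two mean field cells, \eqref{gron} applies with $Q\le T\varepsilon_1^2$. For the two finite networks, it applies with $\rho_i=|K^{-1}\sum_{j\ne i}\mathcal D_t(Z_i^K,Z_j^K)\sigma(V_j^K)|$. Then $Q$ is a function of the paths $Z_i^K$, and its mean under $\mu^{\otimes K}$ is at most $C(\varepsilon_1^2+\varepsilon_2^2/K)$. We bound $Q$ in probability by Markov's inequality and \eqref{entropy}, and $S$ by Markov's inequality. This proves the following.

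\begin{lemma}\label{compare}
One has $\E\|\tilde Z_i^\infty-Z_i^\infty\|\le C\varepsilon_1$. For each $\gamma\in(0,1)$ and each $K$, with probability at least $1-\gamma$,
\[
\frac1K\sum_i\|\tilde Z_i^K-Z_i^K\|\le C_\gamma\big(\varepsilon_1+\varepsilon_2K^{-1/2}\big).
\]
The constants depend on the two couplings only through $L$.
\end{lemma}

From now on, $Z_i^K$, $Z_i^\infty$ and $\mu$ always refer to the rule \eqref{rule}.

\subsection{Smoothness in time of the correlation functions}\label{stretch}

Fix integers $k,p\ge1$ and an interval $I=[u,v]\subset[0,T]$ with $0<|I|\le1$. Let $\Sigma_k(I)=\{u\le s_1\le\dots\le s_k\le v\}$. We study
\begin{equation}\label{corr}
\mathcal C(\mathbf s)=\int\Phi\big(y|_{[0,u]},\,y(s_1),\dots,y(s_k),\,y|_{[v,T]}\big)\,\mu(dy),\qquad \mathbf s\in\Sigma_k(I).
\end{equation}
We assume that $\Phi$ is continuous, and that it is of class $C^{2p+2}$ in all its arguments but the first, with derivatives of orders $0,\dots,2p+2$ bounded by $1$. Paths carry the uniform norm.

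The integrand cannot be differentiated in $\mathbf s$. We differentiate instead with respect to the square roots of the gaps between the times. Take the finite network, and replace $I$ by $k+1$ consecutive stages of unit length in a new time variable $\tau$. Given $a=(a_0,\dots,a_k)$ with $|a|\le1$, let $\lambda(\tau)=a_\nu$ during stage $\nu$, and $\lambda=1$ before and after the stages. Multiply all drifts in \eqref{net} and \eqref{rule} by $\lambda^2$, and use the noise $N_i=\beta e\int\lambda\,dB_i$, with independent Brownian motions $B_i$. We call this the \emph{stretched network}. For
\begin{equation}\label{gaps}
a_\nu=\sqrt{s_{\nu+1}-s_\nu},\qquad s_0=u,\quad s_{k+1}=v,
\end{equation}
it is a time change of the true network, and $|a|^2=|I|$.

For the stretched network, let $\Xi_i$ be $1+|Z_i(0)|$ plus the sum of the oscillations of $B_i$ on the $k+3$ pieces of the time axis. The noise $N_i$ is affine in $a$, with coefficients bounded by $C\Xi_i$. The variables $Y_i=Z_i-N_i$ and $w_{ij}$ solve ordinary differential equations depending smoothly on $a$. Since $\lambda^2\ge0$, the one-sided bounds of (A1), and hence \eqref{apriori}, remain valid.

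Let $A=\{K^{-1}\sum_je^{c_*\Xi_j}\le2\E e^{c_*\Xi_1}\}$, with $c_*$ to be chosen. We claim that on $A$ every derivative $\partial^r$ in $a$ of order $1\le r\le2p+2$ satisfies
\begin{equation}\label{deriv}
|\partial^rZ_i|\le Ce^{c_r\Xi_i},\qquad |\partial^rw_{ij}|\le Ce^{c_r(\Xi_i+\Xi_j)},
\end{equation}
where the exponents $c_r$ do not depend on $c_*$. Assume this for the lower orders. Put $\zeta_i(\tau)=\|\partial^rY_i\|_\tau$, with average $\bar\zeta$. In the differentiated equations, the derivatives of order $r$ of $Y$ and $w$ appear linearly. Every other term is bounded by a power of $\Xi_i+\Xi_j$ times a product of lower derivatives, and involves at most one presynaptic index $j$. Hence, on $A$,
\[
|\partial^rw_{ij}|\le C_1(\zeta_i+\zeta_j)+Ce^{c'(\Xi_i+\Xi_j)},\qquad
\frac d{d\tau}|\partial^rY_i|\le C_1\Xi_i(\zeta_i+\bar\zeta)+Ce^{c''\Xi_i},
\]
provided $c_*\ge c'$, with $C_1,c',c''$ independent of $c_*$. Gronwall's lemma gives $\zeta_i\le e^{c_r\Xi_i}(C+\int_0^\tau\bar\zeta)$ for some $c_r\ge c'$. If $c_*\ge c_r$, averaging over $i$ gives $\bar\zeta\le C$, and \eqref{deriv} follows. We take $c_*=\max_rc_r$.

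Evaluate $\Phi$ on cell $1$ of the stretched network, at the $k$ junctions between stages, and put $\mathcal C_K(a)=\E[1_A\Phi]$. By \eqref{deriv}, its derivatives up to order $2p+2$ are bounded uniformly in $K$ and $I$. It is also even in each $a_\nu$, because reversing the signs of all Brownian increments in stage $\nu$ preserves both their law and $A$. Its Taylor polynomial of order $2p+1$ at $0$ is thus a polynomial of degree at most $p$ in the $a_\nu^2$, and the remainder is at most $C|a|^{2p+2}$.

We substitute \eqref{gaps} and let $K\to\infty$. Then $\mathcal C_K(a)\to\mathcal C(\mathbf s)$, by \eqref{chaos} and because the probability of $A$ tends to $1$. The polynomials converge along a subsequence. We have obtained the following.

\begin{lemma}\label{smooth}
On $\Sigma_k(I)$, the function \eqref{corr} differs by at most $C|I|^{p+1}$ from a polynomial of degree at most $p$. The constant does not depend on $I$ or $\Phi$.
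\end{lemma}

\subsection{Construction of the cell variables}\label{constr}

Fix $p\ge2$ and $\vartheta>0$. Let $M$ be an integer such that $\delta=T/M\le1$.

We first separate the two cells in the rule. Put $\Lambda=M^\vartheta$. Cut $H$ off smoothly at scale $\Lambda$ in $(z,z')$, leaving it unchanged for $|z|,|z'|\le\Lambda$, and extend it with period $4\Lambda$. Then convolve it in $(z,z')$, at scale $1/\Lambda$, with a real Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. The result is a trigonometric polynomial
\[
H^*(w,z,z')=\sum_{b,b'=1}^{N_0}f_b(z)f_{b'}(z')H_{bb'}(w),\qquad |f_b|\le1,\quad N_0\le C\Lambda^{2(m+1)} .
\]
Its derivatives are bounded uniformly in $\Lambda$, and $|H-H^*|\le C_N\Lambda^{-N}(1+|z|+|z'|)^N$ for every $N$. By Gronwall's lemma, the coupling $\cJ^*$ defined by $H^*$ differs from $\cJ$ in $L^2(\mu\otimes\mu)$ by less than any power of $\delta$, uniformly in $t$. It therefore suffices to approximate $\cJ^*$, with $\mu$ unchanged.

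At time $t$, the multiples of $\delta$ cut $[0,t]$ into intervals $I_1,\dots,I_{M_t}$, the last of which may be shorter than $\delta$. For each of these intervals $I=[u,v]$, a cell with path $x$ stores
\begin{equation}\label{memory}
\phi^{I,\mathbf b,\mathbf n}=\int_{\Sigma_k(I)}\prod_{\nu=1}^k(s_\nu-u)^{n_\nu}f_{b_\nu}(x(s_\nu))\,d\mathbf s,\qquad 1\le k\le p,\quad n_1+\dots+n_k\le p .
\end{equation}
These variables are zero before their interval begins and constant after it ends. In between, the derivative of \eqref{memory} is $(t-u)^{n_k}f_{b_k}(x(t))$ times the variable with the last indices removed, which is read as $1$ if $k=1$. This defines $\Omega$. The number of variables is at most
\begin{equation}\label{count}
CMN_0^p\le CM^{1+2p(m+1)\vartheta}.
\end{equation}

To define $\Gamma$, let $\cH(z,z')=H^*(\cdot,z,z')\cdot\nabla_w$. For two paths $x,y$, let $U_l$ be the operator of composition with the flow of $H^*(\cdot,x(s),y(s))$ over $I_l$. Then
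\[
\cJ_t^*(x,y)=(U_1\cdots U_{M_t}h)(w_0).
\]
The terms of the Chen-Fliess expansion of $U_l$ are
\[
D_k=\int_{\Sigma_k(I_l)}\cH(x(s_1),y(s_1))\cdots\cH(x(s_k),y(s_k))\,d\mathbf s .
\]
Let $\kappa(\mathbf s,\mathbf s')$ be the symmetric kernel of the orthogonal projection of $L^2(\Sigma_k(I_l))$ onto polynomials of degree at most $p$. By scaling, $|\kappa|\le C|I_l|^{-k}$. We use it to read the two cells at different times:
\[
\tilde D_k=\iint\kappa(\mathbf s,\mathbf s')\,\cH(x(s_1),y(s_1'))\cdots\cH(x(s_k),y(s_k'))\,d\mathbf s\,d\mathbf s' .
\]
Since $\kappa$ is a polynomial, $\tilde D_k$ is a bilinear function of the variables \eqref{memory} of the two cells. Let $\Pi$ be the projection onto the Fourier modes in $w$ of frequency at most $\delta^{-1/2}$. We set
\begin{equation}\label{Gamma}
\tilde U_l=\Big(1+\sum_{k=1}^p\tilde D_k\Big)\Pi,\qquad \Gamma=\tilde\cJ_t(x,y)=(\tilde U_1\cdots\tilde U_{M_t}h)(w_0).
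\end{equation}

Let us check that this product is stable. Denote by $\mathsf H^r$ the Sobolev spaces of the torus, with $r$ an integer, and fix $r_0$ larger than half its dimension. The operator $\tilde D_k$ has order $k$, and its coefficients and their derivatives are bounded by $C\delta^k$. Hence $\|\tilde D_k\Pi\|\le C\delta^{k/2}$ on each $\mathsf H^r$. As $\tilde D_1$ is a real vector field, integration by parts gives $|\langle\tilde D_1\varphi,\varphi\rangle_{\mathsf H^r}|\le C\delta\|\varphi\|^2_{\mathsf H^r}$. Expanding $\|(1+\tilde D_1)\Pi\varphi\|_{\mathsf H^r}^2$, we obtain on each $\mathsf H^r$
\begin{equation}\label{stable}
\|\tilde U_l\|\le1+C\delta,\qquad \|\tilde U_l-\Pi\|\le C\delta^{1/2}.
\end{equation}
As an operator from $\mathsf H^{r_0+p}$ to $\mathsf H^{r_0}$, $\tilde U_l$ is $C\delta$-Lipschitz in $(x,y)$. Changing one factor of \eqref{Gamma} at a time, we see that $\tilde\cJ$ is a coupling, with $L$ independent of $M$.

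\subsection{The error on the currents and the error on the weights}

Put $r_1=r_0+3p+2$. The remainder of the expansion of $U_l$ is an integral over $\Sigma_{p+1}(I_l)$ of a composition operator times $p+1$ vector fields. Also $\|(1-\Pi)\varphi\|_{\mathsf H^{r_0+p}}\le C\delta^{p+1}\|\varphi\|_{\mathsf H^{r_1}}$. Therefore, uniformly in the paths,
\begin{equation}\label{local}
\tilde U_l-U_l=\sum_{k=1}^p(\tilde D_k-D_k)+O(\delta^{p+1})\quad\text{from }\mathsf H^{r_1}\text{ to }\mathsf H^{r_0}.
\end{equation}
Define the linear forms $\ell_l(\varphi)=(\tilde U_1\cdots\tilde U_l\varphi)(w_0)$. By \eqref{stable}, they are uniformly bounded on $\mathsf H^{r_0}$. We consider the two errors in turn.

\medskip\noindent\emph{The currents.} With $\varphi_l=U_{l+1}\cdots U_{M_t}h$, one has
\[
\tilde\cJ_t-\cJ_t^*=\sum_l\ell_{l-1}\big((\tilde U_l-U_l)\varphi_l\big).
\]
The form $\ell_{l-1}$ involves only the paths before $I_l$. The function $\varphi_l$ is $h$ composed with a flow, and involves only the paths after $I_l$. It depends smoothly on $y$, with values in any $\mathsf H^r$, and its derivatives are uniformly bounded because those of $H^*$ and $h$ are.

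Fix $x$ and $\mathbf s\in\Sigma_k(I_l)$. Lemma \ref{smooth} applies, after division by a constant, to
\[
\mathcal C(\mathbf s')=\int\ell_{l-1}\Big(\cH(x(s_1),y(s_1'))\cdots\cH(x(s_k),y(s_k'))\,\varphi_l\Big)\,\sigma(y(t))\,\mu(dy).
\]
The kernel $\kappa$ reproduces polynomials of degree at most $p$, and $\int|\kappa|\,d\mathbf s'\le C$. Hence
\[
\Big|\int\kappa(\mathbf s,\mathbf s')\,\mathcal C(\mathbf s')\,d\mathbf s'-\mathcal C(\mathbf s)\Big|\le C\delta^{p+1}.
\]
The integral of this difference over $\mathbf s$ is exactly the contribution of $\tilde D_k-D_k$ to the current. Summing over $k$ and $l$ and using \eqref{local}, we get
\begin{equation}\label{weak}
\varepsilon_1\le C\delta^p .
\end{equation}

\noindent\emph{The weights.} Take $x=Z_1^\infty$, $y=Z_2^\infty$ and $I_l=[u,v]$. On $I_l$, the increment of $x$ is $\beta e\,W_1^\circ(s)+O(\delta)$, where $W_1^\circ=W_1-W_1(u)$, and similarly for $y$. If the paths are frozen at time $u$, then $\tilde D_k=D_k$. Hence $\tilde D_k-D_k=O(\delta^{5/2})$ for $k\ge2$. For $k=1$, all terms which depend on only one of the two paths cancel, since $\kappa$ has integral $1$ in each variable. Taylor's formula gives
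\[
\tilde D_1-D_1=\beta^2\,\partial_V\partial_{V'}\cH(x(u),y(u))\Big[\iint\kappa(s,s')W_1^\circ(s)W_2^\circ(s')\,ds\,ds'-\int W_1^\circ W_2^\circ\,ds\Big]+O(\delta^{5/2}).
\]
The bracket is $O(\delta^2)$ and has mean zero given the past up to $u$.

Let $\mathcal E_l(\varphi)=\ell_l(\varphi)-(U_1\cdots U_l\varphi)(w_0)$, regarded as an element of the Hilbert dual of $\mathsf H^{r_1}$. Then $\mathcal E_l-\mathcal E_{l-1}\tilde U_l$ is $\tilde U_l-U_l$ followed by evaluation at the state of the synapse at time $u$. Thus
\[
\mathcal E_l=\mathcal E_{l-1}\tilde U_l+\mathcal M_l+O(\delta^{5/2}),
\]
where $\mathcal M_l=O(\delta^2)$ is conditionally centred. In particular $\E\langle\mathcal E_{l-1}\Pi,\mathcal M_l\rangle=0$. By \eqref{stable}, the numbers $E_l=\E\|\mathcal E_l\|^2$ satisfy
\[
E_l\le(1+C\delta)E_{l-1}+C\delta^{5/2}E_{l-1}^{1/2}+C\delta^4\le(1+C'\delta)E_{l-1}+C'\delta^4 .
\]
Since $E_0=0$, we have $E_l\le C\delta^3$. Applying $\mathcal E_{M_t}$ to $h$ gives
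\begin{equation}\label{strong}
\varepsilon_2\le C\delta^{3/2}.
\end{equation}

Given $q$ and $\eta$, we take $p>q$, then $\vartheta$ small, and then the largest $M$ for which \eqref{count} is at most $d$. For the finitely many $d$ which allow no such $M$, we take $\Gamma=0$. Lemma \ref{compare}, \eqref{weak} and \eqref{strong} give our main result.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $q,\eta>0$. For every $d\ge1$ there is a cell model with at most $d$ variables, depending only on $H,h,w_0,T,q,\eta,d$, such that
\[
\varepsilon_1\le Cd^{-q},\qquad \varepsilon_2\le Cd^{-3/2+\eta}.
\]
Its mean field limit obeys the closed equation \eqref{MVFP}, and $\E\|\tilde Z_i^\infty-Z_i^\infty\|\le Cd^{-q}$. For every $K$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\frac1K\sum_i\|\tilde Z_i^K-Z_i^K\|\le C_\gamma\big(d^{-q}+d^{-3/2+\eta}K^{-1/2}\big).
\]
\end{theorem}

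\subsection{A lower bound for the individual weights}

Let $x=Z_1^\infty$ and $y=Z_2^\infty$, let $w$ be the corresponding solution of \eqref{rule}, and let $J=h(w(T))$. Put
\[
\chi(t)=\nabla h(w(t))\cdot\partial_V\partial_{V'}H(w(t),x(t),y(t)).
\]
We assume in this subsection that
\begin{equation}\label{nondeg}
\E\,\chi(T)^2>0 .
\end{equation}
This holds, for example, for Hebb's rule $\dot J=-\alpha J+f(V)f(V')$ with $f'>0$. We shall show that $J$ then contains many small products of the fluctuations of the two cells, which a short summary cannot all retain.

Let $\mathcal R(t,s)$ be the resolvent of the linearization of \eqref{rule} in $w$. It is bounded and Lipschitz in $s$. Put $\chi_T(s)=\nabla h(w(T))\cdot\mathcal R(T,s)\,\partial_V\partial_{V'}H(w(s),x(s),y(s))$. By dominated convergence, we may fix $t_0<T$ such that
\begin{equation}\label{t0}
\E[\chi(t_0)\chi_T(s)]\ge c>0\qquad(t_0\le s\le T).
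\end{equation}
Cut $[t_0,T]$ into $M$ intervals, whose common length we again call $\delta$. On one of them, $I=[u,u+\delta]$, put
\[
\psi(s)=\frac{\sqrt\delta}{\sqrt2\,\pi}\sin\frac{2\pi(s-u)}\delta ,
\]
and let $\psi=0$ elsewhere. Then $\int\dot\psi^2=1$, $\int\psi^2=\delta^2/4\pi^2$ and $\int\psi=0$. For any bounded $B$, writing $1_I$ for the indicator of the interior of $I$, it follows that
\begin{equation}\label{cancel}
\Big|\int_0^tB\psi\,ds\Big|\le C\delta^{3/2}\big(\|B\|\,1_I(t)+\osc_IB\big).
\end{equation}
Let $\partial$ and $\partial'$ denote differentiation under shifts of $W_1$ and $W_2$ in the direction $\psi$, with $\mu$ held fixed.

Write $\partial x=\beta e\psi+\zeta$, and let $V$ be the potential of $x$. With $B(t)=D\mathcal F(x(t))-\bar g_t(x)\,ee^{\mathsf T}$, one has
\begin{equation}\label{var}
\dot\zeta=B\,\partial x+(V_S-V)e\,\partial\bar g_t(x),\qquad \partial w(t)=\int_0^t\mathcal R(t,s)\,\partial_zH\,\partial x(s)\,ds .
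\end{equation}
Put $\omega=\sqrt\delta+\osc_Ix=O(\sqrt\delta)$. We apply \eqref{cancel} to the second formula and average over $y$. This gives
\[
|\partial\bar g_t(x)|\le C\int_0^t|\zeta|\,ds+C\delta^{3/2}(1_I(t)+\omega).
\]
Since $\osc_I\bar g(x)\le C\sqrt\delta$, \eqref{cancel} also bounds $\zeta_0(t)=\beta\int_0^tBe\psi\,ds$ by $C\Xi_1^C\delta^{3/2}(1_I(t)+\omega)$. Gronwall's lemma for $\zeta-\zeta_0$, with (A1), now yields
\[
|\zeta(t)|\le e^{C\Xi_1}\delta^{3/2}(1_I(t)+\omega).
\]
Thus $\int|\zeta|=O(\delta^2)$, while $\|\zeta\|$, $\int|\partial x|$ and $\|\partial w\|$ are $O(\delta^{3/2})$. By \eqref{cancel} and \eqref{var}, $\partial w(T)=O(\delta^2)$. The same bounds hold for $\partial'$.

The mixed derivative is
\[
\partial\partial'w(T)=\int_0^T\!\mathcal R(T,s)\big\{H_{zz'}[\partial x,\partial'y]+H_{wz}[\partial'w,\partial x]+H_{wz'}[\partial w,\partial'y]+H_{ww}[\partial w,\partial'w]\big\}ds .
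\]
Every term other than the one containing $\psi^2$ is $O(\delta^3)$. Consequently
\begin{equation}\label{DJ}
\partial'J=O(\delta^2),\qquad \partial\partial'J=\beta^2\int_I\chi_T(s)\psi(s)^2ds+O(\delta^3).
\end{equation}

We now index the intervals by $l$. The variables $X_l=\int\dot\psi_l\,dW_1$ and $X_l'=\int\dot\psi_l\,dW_2$ are independent standard Gaussians, independent of the past up to $t_0$. Let $\mathcal S$ be a function of $x$ with at most $2^b$ values, and let $\hat J\in L^2$ be any function of $\mathcal S$ and $y$. Let $\mathcal G$ be generated by the initial state of cell $1$ and its noise up to $t_0$. Put
\[
\hat X_l=\E[X_l\mid\mathcal S,\mathcal G],\qquad \Theta=\chi(t_0)\sum_{l=1}^M(X_l-\hat X_l)X_l' .
\]
Conditioning on $\mathcal S$, $\mathcal G$ and all the data of cell $2$ shows that $\E[\hat J\Theta]=0$. Integrating first over the $X_l'$ shows that $\E\Theta^2\le CM$.

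For a standard Gaussian vector $X$ and an event $A$, Jensen's inequality applied to $e^{\xi\cdot X}$ gives $|\E[X\mid A]|^2\le2\log(1/\mathbb P(A))$. We use this conditionally on $\mathcal G$ for each value of $\mathcal S$, and find $\sum_l\E\hat X_l^2\le2b\log2$. Gaussian integration by parts, \eqref{t0} and \eqref{DJ} then give, for large $M$,
\[
\E[J\Theta]=\sum_l\E[\chi(t_0)\,\partial_l\partial_l'J]-\sum_l\E[\chi(t_0)\hat X_l\,\partial_l'J]\ge\delta^2\big(cM-C\sqrt{Mb}\big).
\]
Take $M=\lceil C'b\rceil$ with $C'$ large. By the Cauchy-Schwarz inequality, $\|J-\hat J\|_{L^2}\ge c\delta^2\sqrt M\ge c'b^{-3/2}$.

One real variable can hold arbitrarily many bits, so a bound in terms of $d$ calls for a condition on precision. We say that a family of cell models is \emph{polynomially conditioned} if, for some $C$, on the set of values attainable at time $T$, one has $|\phi|\le Cd^C$ and $\Gamma(T,\cdot,\phi')$ is $Cd^C$-Lipschitz. For such a family, cover the attainable set by cubes of side $d^{-N}$, and replace $\phi_1$ by a fixed attainable point of its cube. This is a summary with $b\le C(N+1)d\log d$. For $d\ge2$ and a large fixed $N$, it changes $\Gamma$ by less than half of $c'b^{-3/2}$.

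The models of Theorem \ref{main} are polynomially conditioned. Indeed, the variables \eqref{memory} are bounded by $1$. At time $T$, each $\tilde U_l$ is affine in the variables of one cell, with coefficients bounded in operator norm by a power of $M$, and \eqref{stable} controls the other factors of \eqref{Gamma}. We have thus proved the following.

\begin{theorem}\label{lower}
Assume (A1), (A2) and \eqref{nondeg}. Any estimate of $\cJ_T(Z_1^\infty,Z_2^\infty)$ from $b\ge1$ bits about the first path and the whole of the second has an $L^2$ error of at least $cb^{-3/2}$. Every polynomially conditioned family of cell models satisfies
\[
\varepsilon_2\ge c\,(d\log d)^{-3/2}\qquad(d\ge2).
\]
The models of Theorem \ref{main} belong to this class, in which the optimal exponent for $\varepsilon_2$ is therefore $3/2$.
\end{theorem}

\section{Application to large-scale Fitzhugh-Nagumo networks with Hebbian synapses}\label{app}

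\subsection{A chain of filters for Hebb's rule}

Let $Z=(V,X)$, $F=F_0(V)-X$ and $G=b_1V-b_2X$, where $F_0$ is a real cubic with negative leading coefficient. We consider
\begin{equation}\label{hebb}
\frac{dJ_{ij}}{dt}=-\alpha J_{ij}+f(Z_i)f(Z_j),\qquad J_{ij}(0)=J_0,\qquad \alpha>0 .
\end{equation}
As in \cite{GRT}, the sigmoids are logistic: $\sigma$ is a logistic function of $V$, and $f$ is a multiple of a logistic function of $V$ or of $X$. Both are holomorphic and bounded in a strip around the real axis.

Let $\langle\cdot,\cdot\rangle_t$ be the inner product of $L^2([0,t],e^{-\alpha(t-s)}ds)$, so that $\cJ_t(x,y)=J_0e^{-\alpha t}+\langle f(x),f(y)\rangle_t$. We give each cell the variables
\begin{equation}\label{chain}
\dot\phi^0=-\alpha\phi^0+f(Z),\qquad \dot\phi^k=-\alpha\phi^k+\phi^{k-1}\quad(1\le k<d),\qquad \phi(0)=0,
\end{equation}
and we set, for $t>0$,
\begin{equation}\label{gram}
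\Gamma=J_0e^{-\alpha t}+\phi_i^{\mathsf T}\mathbf G_t^{-1}\phi_j,\qquad (\mathbf G_t)_{kl}=\int_0^te^{-\alpha u}\frac{u^{k+l}}{k!\,l!}\,du .
\end{equation}
For $d=1$ and $t\to\infty$, this is $\alpha\phi_i\phi_j$, which is the model of \cite{GRT} up to scale.

One has $\phi^k=\langle f(Z),(t-\cdot)^k/k!\rangle_t$. If $\pi_d$ is the orthogonal projection onto polynomials of degree less than $d$, then \eqref{gram} equals $J_0e^{-\alpha t}+\langle\pi_df(x),\pi_df(y)\rangle_t$. This is a coupling with $L$ independent of $d$, and
\[
\mathcal D_t(x,y)=-\big\langle(1-\pi_d)f(x),(1-\pi_d)f(y)\big\rangle_t .
\]
The map $s\mapsto f(y(s))$ is H\"older of order $1/2$ with values in $L^2(\mu)$. By Jackson's theorem, the mean square norm of $(1-\pi_d)f(y)$ is at most $C/d$, and hence $\varepsilon_2\le C/d$. Averaging $\mathcal D_t$ over $y$ gives
\begin{equation}\label{best}
\varepsilon_1\le C\sup_{t\le T}\ \inf_{\deg P<d}\|c_t-P\|_t,\qquad c_t(s)=\int f(y(s))\,\sigma(y(t))\,\mu(dy).
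\end{equation}

\subsection{Approximation of the two-time correlation function}

We use the stretched network of section \ref{stretch} with $I=[0,t]$, two stages, and $a=\sqrt t\,(\cos\theta,\sin\theta)$. The first stage ends at the physical time $s=t\cos^2\theta$. Fix $\Lambda\ge1$. For each cell with $\Xi_j>\Lambda$, replace the initial state and the Brownian motion by zero. In this modified network, put
\[
\mathcal C_K(\theta)=\E\,\frac1K\sum_if\big(Z_i|_{\tau=1}\big)\,\sigma\big(V_i|_{\tau=2}\big).
\]
By the sign symmetry, $\mathcal C_K$ is even and $\pi$-periodic. The proportion of modified cells tends to $\mathbb P(\Xi_1>\Lambda)\le Ce^{-c\Lambda^2}$. We apply \eqref{gron} to the unmodified cells, with $\rho_i$ a constant times this proportion, and then \eqref{chaos}. For real $\theta$, this gives
\begin{equation}\label{trunc}
\limsup_{K\to\infty}|\mathcal C_K(\theta)-c_t(t\cos^2\theta)|\le Ce^{-c\Lambda^2}.
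\end{equation}

Now let $\theta=\theta_0+\mathrm i\theta_1$ with $|\theta_1|\le c_0\Lambda^{-3}$. We compare the complex solution with the real solution at $\theta_0$, which is bounded by $C\Lambda$. Let $\Delta(\tau)$ be the largest modulus of the differences of the variables $Y_i$ and $J_{ij}$. As long as $\Delta$ is below a small fixed number $\Delta_0$, the arguments of the sigmoids stay in a strip where these and their first derivatives are bounded.

The speeds $\lambda^2$ differ by at most $C|\theta_1|$ and the noises by at most $C|\theta_1|\Lambda$. Restoring their real values therefore changes the right hand sides of the complex equations by at most $C|\theta_1|\Lambda^3$. What remains is a difference of drifts multiplied by a nonnegative real speed. If $V$ is the real potential of a cell and $v$ is the difference of the first components of $Y_i$, then for $|v|\le1$,
\[
\operatorname{Re}\big\{\bar v\,[F_0(V+v)-F_0(V)]\big\}\le(C-cV^2)|v|^2 .
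\]
The synaptic current contributes at most $C(1+|V|)|v|\Delta\le cV^2|v|^2+C'\Delta^2$, and its unbounded part is absorbed by the cubic. All other terms are uniformly Lipschitz. Thus
\[
\frac d{d\tau}\Delta^2\le C\Delta^2+C\theta_1^2\Lambda^6 .
\]
For small $c_0$, $\Delta$ never reaches $\Delta_0$. The solution then exists and is holomorphic in the strip $|\theta_1|\le c_0\Lambda^{-3}$, where $|\mathcal C_K|\le C$ uniformly in $K$ and $t$.

The coefficient of $\cos2k\theta$ in $\mathcal C_K$ is therefore at most $Ce^{-2c_0k/\Lambda^3}$. Moreover, $\cos2k\theta$ is a polynomial of degree $k$ in $s=t\cos^2\theta$. We keep the terms with $k<d$ and let $K\to\infty$ along a subsequence. By \eqref{best} and \eqref{trunc},
\[
\varepsilon_1\le C\Lambda^3e^{-2c_0d/\Lambda^3}+Ce^{-c\Lambda^2}.
\]
The choice $\Lambda=d^{1/5}$ and Lemma \ref{compare} complete the proof of the following.

\begin{theorem}\label{FN}
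Consider FN cells with initial states as in (A1), logistic sigmoids and the rule \eqref{hebb}. The cell model \eqref{chain}, \eqref{gram} satisfies $\E\|\tilde Z_i^\infty-Z_i^\infty\|\le Ce^{-cd^{2/5}}$. For every $K$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\frac1K\sum_i\|\tilde Z_i^K-Z_i^K\|\le C_\gamma\big(e^{-cd^{2/5}}+d^{-1}K^{-1/2}\big).
\]
\end{theorem}

\section{Choice of the number of variables}\label{par}

The natural scale of accuracy for a network of $K$ cells is $K^{-1/2}$, the scale of the finite size corrections in \eqref{chaos}.

\begin{itemize}
\item {\bf Trajectories, general rule.} Given $\epsilon>0$, take $d=\lceil K^\epsilon\rceil$, $q>1/(2\epsilon)$ and $\eta<3/2$ in Theorem \ref{main}. The average error is $o(K^{-1/2})$ in probability. For any Lipschitz function of a trajectory, the population averages of the two networks then have the same limiting fluctuations at the scale $K^{-1/2}$.
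\item {\bf Trajectories, FN cells with Hebb's rule.} The same conclusion follows from Theorem \ref{FN} with $d=\lceil C(\log K)^{5/2}\rceil$ and $C$ large. Since \eqref{gram} is bilinear up to a constant, all the currents can be evaluated in $O(Kd^2)$ arithmetic operations once $\mathbf G_t^{-1}$ is known.
\item {\bf Weights.} Under \eqref{nondeg}, a polynomially conditioned model needs $d\ge cK^{1/3}/\log K$ to reach $\varepsilon_2\le K^{-1/2}$, by Theorem \ref{lower}.
\end{itemize}

\section{Conclusion}\label{conc}

Connection strengths which are functions of cell variables were introduced in \cite{GRT} as one particular model of plasticity. With several variables per cell and explicit time dependence, this form approximates every rule satisfying (A2), for cells satisfying (A1), at any prescribed algebraic order in the mean field trajectories. The path dependent limit can thus be replaced, on a finite time interval and to high accuracy, by a closed MVFP equation. Under the hypotheses of Theorem \ref{lower}, the weights themselves cannot be recovered at such a rate. The high order comes from the cancellation of their errors in the synaptic current.

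Our constants depend on $T$, and we have not treated noisy synapses or heterogeneous initial weights, which are allowed in \cite{FZ,CP}. For a general rule the saving is in the number of state variables, since \eqref{Gamma} is still evaluated for each pair of cells. Finally, our lower bound concerns only the weights. We do not know the smallest number of variables needed for the trajectories, and we do not claim that the power $5/2$ of $\log K$ is optimal.

\begin{thebibliography}{99}

\bibitem{BFFT} J. Baladron, D. Fasoli, O. Faugeras, J. Touboul, \textit{Mean-field description and propagation of chaos in networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons}. J. Math. Neurosci. \textbf{2} (2012), 10.

\bibitem{GRT} D. Gandolfo, R. Rodriguez, H.C. Tuckwell, \textit{Mean field analysis of large-scale interacting populations of stochastic conductance-based spiking neurons using the Klimontovich method}. arXiv:1608.04098 (2016).

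\bibitem{GKX} M.A. Gkogkas, C. Kuehn, C. Xu, \textit{Continuum limits for adaptive network dynamics}. arXiv:2109.05898 (2021).

\bibitem{CA} D.G. Clark, L.F. Abbott, \textit{Theory of coupled neuronal-synaptic dynamics}. arXiv:2302.08985 (2023).

\bibitem{Zhou} D. Zhou, \textit{Non-exchangeable mean-field theory for adaptive weights: propagation of chaos and graphon sampling lemma}. arXiv:2506.13587 (2025).

\bibitem{FZ} N. Fournier, D. Zhou, \textit{Mean-field theory via dissociated arrays for particle systems interacting through noisy weights}. arXiv:2606.12135 (2026).

\bibitem{CP} J. Cabrera-Nyst, D. Poyato, \textit{Mean field limit of non-exchangeable interacting diffusions on co-evolutionary networks}. arXiv:2606.21556 (2026).

\bibitem{Ayi} N. Ayi, \textit{Mean-field limits for interacting particle systems on general adaptive dynamical networks}. arXiv:2601.03742 (2026).

\bibitem{AM} D. Avitabile, J. MacLaurin, \textit{McKean-Vlasov equations for large networks of neurons with adaptive asymmetric edges}. arXiv:2606.21394 (2026).

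\bibitem{Szn} A.-S. Sznitman, \textit{Topics in propagation of chaos}. Lecture Notes in Math. \textbf{1464}, Springer (1991), 165-251.

\bibitem{BAZ} G. Ben Arous, O. Zeitouni, \textit{Increasing propagation of chaos for mean field models}. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{35} (1999), 85-102.

\bibitem{Fliess} M. Fliess, \textit{Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives}. Bull. Soc. Math. France \textbf{109} (1981), 3-40.

\bibitem{LV} T. Lyons, N. Victoir, \textit{Cubature on Wiener space}. Proc. R. Soc. Lond. A \textbf{460} (2004), 169-198.

\bibitem{MT} G.N. Milstein, M.V. Tretyakov, \textit{Stochastic Numerics for Mathematical Physics}. Springer (2004).

\bibitem{LMU} A. Voelker, I. Kaji\'c, C. Eliasmith, \textit{Legendre memory units: continuous-time representation in recurrent neural networks}. Adv. Neural Inf. Process. Syst. \textbf{32} (2019).

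\bibitem{HiPPO} A. Gu, T. Dao, S. Ermon, A. Rudra, C. R\'e, \textit{HiPPO: recurrent memory with optimal polynomial projections}. Adv. Neural Inf. Process. Syst. \textbf{33} (2020).

\bibitem{CC} J.M.C. Clark, R.J. Cameron, \textit{The maximum rate of convergence of discrete approximations for stochastic differential equations}. Lecture Notes in Control and Inform. Sci. \textbf{25}, Springer (1980), 162-171.

\bibitem{CG} B. Chor, O. Goldreich, \textit{Unbiased bits from sources of weak randomness and probabilistic communication complexity}. SIAM J. Comput. \textbf{17} (1988), 230-261.

\end{thebibliography}
\end{document}
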